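# CGM as a Filtered Baseline: A Short Proof for Streaming Data Collection with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The correlated Gaussian mechanism (CGM) of Bao, Yang, Xiao and Ding releases a slowly changing data stream under $(\epsilon,\delta)$-local differential privacy (LDP). Suppose that the items have norm at most $\frac12$, and that adjacent items differ by at most $C$, where $0<C\le\frac12$. The main theorem on CGM states that it meets the privacy guarantee of the baseline, which adds independent noise, while multiplying the expected squared error at time $i$ by exactly $\frac{4C-4C^2}{1-(1-2C)^{2i}}$. The existing proof goes through time-varying sensitivities, a sequence of quadratic minimizations, and a nonlinear variance recurrence.

This paper gives a shorter, self-contained proof. One substitution shows that CGM is the baseline itself, run between a two-term linear filter and its inverse. Privacy holds because the filtered items stay in the original data range, and the error is a geometric sum. The same argument applies to other unbiased randomizers, which gives a version of CGM for pure $\epsilon$-LDP.

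## 1 INTRODUCTION

Under local differential privacy, a user randomizes her data before it leaves her device. When the data is a stream, *e.g.*, a daily usage figure, the simplest method is to add independent Gaussian noise to every update. This baseline gains nothing from the fact that consecutive updates are often close. Bao, Yang, Xiao and Ding [3] showed how to profit from a public bound $C$ on their difference. Their mechanism, CGM, carries a fraction of the previous noise into each new report. For small $C$ and long streams, its squared error is about $4C$ times that of the baseline.

The exact guarantee is Theorem 5.1 of [3], whose proof follows the design of the algorithm. It leaves the reused fractions undetermined, bounds the privacy cost in terms of them, optimizes them one at a time, and solves the resulting recurrence. The solution must then be matched with the parameters that the algorithm actually computes. We are not aware of another proof.

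We read the theorem directly from the algorithm. *The reciprocal of one of its internal variables obeys a linear recurrence, and multiplying the noise update by this reciprocal turns CGM into the baseline.* Both parts of the theorem follow in a few lines. The proof covers every dimension, every stream length, all $\epsilon>0$ and $0<\delta<1$, and all $0<C\le\frac12$, with the original noise calibration and the exact error formula. It uses no lemma of [3], and we prove the standard Gaussian calibration as well.

The restriction on $C$ loses nothing. The problem statement in [3] allows $C\in(0,1)$, but the proof there takes $C<\frac12$. We show that for $\frac12<C<1$, at the smallest permitted noise scale, the privacy claim is false for every stream length of at least two.

Section 2 gives the background on LDP. Section 3 describes CGM and its existing analysis, and Section 4 contains the new proof. Section 5 discusses related work, and Section 6 concludes. The appendix treats pure $\epsilon$-LDP and the case $C>\frac12$.

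## 2 PRELIMINARIES

### 2.1 Local Differential Privacy

**Definition 2.1 (LDP; see [4]).** A mechanism $\mathcal M$ satisfies $(\epsilon,\delta)$-LDP on a domain if, for all $x,x'$ in that domain and all measurable sets $O$,

$$\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta .$$

Applying a fixed measurable map $G$ to the output preserves this property, as one sees by replacing $O$ with $G^{-1}(O)$. This is called *post-processing*.

### 2.2 Analytic Gaussian Mechanism

We write $\|\cdot\|$ for the Euclidean norm, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. Recall that $\operatorname{erfc}(t)=2\Phi(-\sqrt2\,t)$. Given $\epsilon>0$ and $0<\delta<1$, define

$$\mu_0=\sqrt2\left(\sqrt{\chi^2+\epsilon}-\chi\right),\quad\text{where}\quad \operatorname{erfc}(\chi)-e^\epsilon\operatorname{erfc}\left(\sqrt{\chi^2+\epsilon}\right)=2\delta .$$

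The following calibration is due to Balle and Wang [2], and we state it in the parametrization used in [3, 11]. It is imported without proof in [3], and involves neither streams nor correlated noise. We include the standard argument for completeness.

**Lemma 2.2 (Analytic Gaussian Mechanism [2]).** *Let $P=\mathcal N(m,\sigma^2\mathbf I)$, $Q=\mathcal N(m',\sigma^2\mathbf I)$ and $\mu=\|m-m'\|/\sigma$. Then $P(O)\le e^\epsilon Q(O)+\delta$ for all measurable $O$ if and only if $\mu\le\mu_0$.*

*Proof.* The case $\mu=0$ is trivial. Otherwise, $L=\log(dP/dQ)$ has law $\mathcal N(\mu^2/2,\mu^2)$ under $P$ and $\mathcal N(-\mu^2/2,\mu^2)$ under $Q$. The difference $P(O)-e^\epsilon Q(O)$ is largest for $O=\{L>\epsilon\}$, where it equals

$$h(\mu)=\Phi\left(\tfrac\mu2-\tfrac\epsilon\mu\right)-e^\epsilon\,\Phi\left(-\tfrac\mu2-\tfrac\epsilon\mu\right).$$

Since $e^\epsilon\varphi(-\frac\mu2-\frac\epsilon\mu)=\varphi(\frac\mu2-\frac\epsilon\mu)$, we have $h'(\mu)=\varphi(\frac\mu2-\frac\epsilon\mu)>0$. At $\mu=\mu_0$, the two arguments of $\Phi$ are $-\sqrt2\,\chi$ and $-\sqrt2\sqrt{\chi^2+\epsilon}$, so $h(\mu_0)=\delta$. □

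## 3 PROBLEM SETTING

### 3.1 Problem Definition

Each user runs the mechanism separately, so we consider one user. Her stream $x=(x_1,\dots,x_l)$, with $x_i\in\mathbb R^d$, is *valid* if

$$\|x_i\|\le\tfrac12\quad(1\le i\le l),\qquad \|x_i-x_{i-1}\|\le C\quad(2\le i\le l).$$

As in [3], the valid streams form the input domain, and the noise scale $\sigma>0$ satisfies

$$\sqrt l/\sigma\le\mu_0. \tag{1}$$

The *baseline* adds independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise to each item, and has expected squared error $\sigma^2d$ per item. CGM, which is Algorithm 3 of [3], is restated below. All draws $\eta_i$ are independent.

> **Algorithm 1: CGM [3]**
>
> **Input:** a valid stream $x$, and $\sigma$ satisfying Eq. (1).
>
> At time $1$, set $v_1=1$, draw $\gamma_1=\eta_1\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and output $x_1^*=x_1+\gamma_1$.
>
> At each time $i=2,\dots,l$:
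>
> 1. $r_i\leftarrow\dfrac{1-2C}{(1-2C)^2+v_{i-1}}$.
> 2. $\sigma_i\leftarrow(1-r_i+2Cr_i)\,\sigma$.
> 3. $\gamma_i\leftarrow r_i\gamma_{i-1}+\eta_i$, where $\eta_i\sim\mathcal N(\mathbf 0,\sigma_i^2\mathbf I)$.
> 4. $v_i\leftarrow\dfrac{v_{i-1}}{(1-2C)^2+v_{i-1}}$.
> 5. Output $x_i^*=x_i+\gamma_i$.

The problem is to show that the whole output $x^*$ satisfies $(\epsilon,\delta)$-LDP, and to determine the error of each $x_i^*$.

### 3.2 The Existing Analysis

The proof in [3, Section 5.2] has four stages.

1. It bounds the sensitivity of $x_i-r_ix_{i-1}$ for undetermined $r_i$, and derives a privacy lemma with a separate noise scale at each time.
2. It writes the variance at time $i$ as a quadratic in $r_i$, involving the previous variance, and minimizes it.
3. It solves the resulting nonlinear recurrence to obtain closed forms for the minimizers and the variances.
4. It identifies these minimizers with the ratios computed by the algorithm.

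The calculations for the last two stages are left to the reader. The optimization explains how the ratios were chosen, but the theorem makes no claim of optimality. Our proof keeps the triangle inequality behind the first stage, and replaces the other three stages with a substitution and a geometric sum.

## 4 THEORETICAL ANALYSIS

### 4.1 Rationale

The baseline protects any sequence of points in the ball of radius $\frac12$. At time $i\ge2$, a valid stream supplies two such points: the item $x_i$ and the normalized differential $(x_i-x_{i-1})/(2C)$. Since the ball is convex, the user can hand the baseline any weighted average of the two and keep the same privacy guarantee. We show that CGM does exactly this, and then solves for the original items.

### 4.2 Main Result

**Theorem 4.1 (Theorem 5.1 of [3]).** *Let $\epsilon>0$, $0<\delta<1$ and $0<C\le\frac12$, and let $\sigma$ satisfy Eq. (1). Then Algorithm 1 satisfies $(\epsilon,\delta)$-LDP on valid streams, and for every $1\le i\le l$,*

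$$\mathbb E\left[\|x_i^*-x_i\|^2\right]=\frac{4C-4C^2}{1-(1-2C)^{2i}}\,\sigma^2d. \tag{2}$$

### 4.3 Proof of Theorem 4.1

**Reduction to the baseline.** Put $a=1-2C\in[0,1)$, $w_0=0$, and $w_i=1/v_i$ for $i\ge1$. Taking reciprocals in Line 4, and using $v_1=1$, gives

$$w_i=1+a^2w_{i-1},\qquad\text{so}\qquad w_i=1+a^2+\dots+a^{2(i-1)}. \tag{3}$$

Lines 1 and 2 now read $r_i=aw_{i-1}/w_i$ and $\sigma_i=(1-ar_i)\sigma=\sigma/w_i$. Hence the vectors $z_i=w_i\eta_i$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, which is the noise of the baseline. Multiplying Line 3 by $w_i$ gives $T\gamma=z$, where $T$ is the linear filter

$$(Tu)_i=w_iu_i-aw_{i-1}u_{i-1}\qquad(u_0=\mathbf 0).$$

The sum $\sum_{j\le i}a^{i-j}(Tu)_j$ telescopes to $w_iu_i$. Thus $T$ is invertible, and

$$x^*=T^{-1}(Tx+z),\qquad x_i^*-x_i=\frac1{w_i}\sum_{j=1}^ia^{i-j}z_j. \tag{4}$$

**Proof of the privacy guarantee.** Let $x$ be valid, and write

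$$(Tx)_i=(w_i-aw_{i-1})\,x_i+aw_{i-1}\,(x_i-x_{i-1}).$$

Both coefficients are nonnegative, because $w_i\ge w_{i-1}$ and $0\le a<1$, and the second vanishes when $i=1$. Since $C=\frac{1-a}2$, Eq. (3) yields

$$\|(Tx)_i\|\le\frac{w_i-aw_{i-1}}2+\frac{a(1-a)w_{i-1}}2=\frac{w_i-a^2w_{i-1}}2=\frac12. \tag{5}$$

So $\|Tx-Tx'\|\le\sqrt l$ for all valid $x,x'$. By Eq. (1) and Lemma 2.2, releasing $Tx+z$ satisfies $(\epsilon,\delta)$-LDP. By Eq. (4), $x^*$ is a post-processing of this release.

**Proof of the error guarantee.** The $z_j$ are independent and centered. Eqs. (3) and (4) therefore give

$$\mathbb E\left[\|x_i^*-x_i\|^2\right]=\frac{\sigma^2d}{w_i^2}\sum_{j=1}^ia^{2(i-j)}=\frac{\sigma^2d}{w_i}=\frac{1-a^2}{1-a^{2i}}\,\sigma^2d. \tag{6}$$

This is Eq. (2), since $1-a^2=4C-4C^2$. □

**Remark.** The weighted average described in Section 4.1 is $(Tx)_i$, which puts weight $2Caw_{i-1}$ on the normalized differential. The single recurrence (3) serves both parts of the proof. It makes the two weights sum to one in Eq. (5), and it evaluates the sum in Eq. (6). Neither step depends on the noise being Gaussian, a fact that we use in Appendix A.1.

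## 5 RELATED WORK

The mechanism and the theorem are due to Bao et al. [3], whose proof is the closest to ours. The split into an item and a differential is their Eq. (17). Up to the factor $\sigma$, the coordinates of $Tx$ are instances of their surrogate functions, and $(Tx)_2$ appears explicitly in their two-step example [3, Section 4.1]. Our contribution is to identify the filter and its inverse at all times through Eq. (3), which removes the optimization and the nonlinear recurrence from the proof. Replacing a variance by its reciprocal is itself a familiar device, used in the information form of the Kalman filter [1].

Encoding the data linearly, adding independent noise and decoding is the principle of the matrix mechanism [7], and of the private filters of Le Ny and Pappas [6]. It also underlies the use of correlated noise in private learning, which is surveyed in [9]; see [5] for a recent efficient scheme. Liang, Shu and Yi [8] use a change of coordinates of the same kind to release functions under geo-privacy. We borrow this general viewpoint. The property specific to CGM is Eq. (5): its encoder sends valid streams back into the input domain of the baseline.

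Ren et al. [10] point out that CGM provides only approximate LDP, and design pure LDP mechanisms in the different model of $w$-event privacy. An extension of CGM to $\epsilon$-LDP is listed as future work in [3, Section 8]. Appendix A.1 gives one for finite valid streams.

## 6 CONCLUSION

For $0<C\le\frac12$, CGM applies the baseline to weighted averages of items and normalized differentials, and then inverts the averaging. Its privacy guarantee is inherited from the baseline, and its exact error is that of the baseline divided by a geometric sum. The proof does not address whether another filter could achieve lower error under the same privacy guarantee, which is a natural question for further study.

## A APPENDIX

The results below are not needed for Theorem 4.1.

### A.1 CGM with Other Randomizers

Let $0<C\le\frac12$. In this subsection, validity may be defined by any norm on $\mathbb R^d$, and $B$ denotes the ball of radius $\frac12$ in that norm. Error is still measured in the Euclidean norm.

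**Corollary A.1.** *Let $R$ be a randomizer with $\mathbb E[R(y)]=y$ and $\mathbb E[\|R(y)-y\|^2]\le s^2$ for all $y\in B$. Let $R^l$ apply $R$ independently to each of $l$ items, and suppose that $R^l$ satisfies $(\epsilon,\delta)$-LDP on $B^l$, where $\delta=0$ is allowed. Then $x^*=T^{-1}R^l(Tx)$ can be computed online. On valid streams, it is unbiased, satisfies $(\epsilon,\delta)$-LDP, and has error*

$$\mathbb E\left[\|x_i^*-x_i\|^2\right]\le\frac{4C-4C^2}{1-(1-2C)^{2i}}\,s^2 .$$

*Proof.* Both $T$ and $T^{-1}$ are lower triangular, so the mechanism is online. Eq. (5) holds in any norm. Hence $Tx\in B^l$, and privacy follows by post-processing. For fixed $x$, the vectors $z_j=R((Tx)_j)-(Tx)_j$ are independent and centered, and Eq. (4) holds for them. This gives unbiasedness, and the computation in Eq. (6) bounds the error by $s^2/w_i$. □

For example, take $d=1$ and let $R$ add Laplace noise of scale $l/\epsilon$. Any two points of $B^l$ are at $L_1$ distance at most $l$, so their output densities differ by a factor of at most $e^\epsilon$. The corollary then gives an $\epsilon$-LDP mechanism with $s^2=2l^2/\epsilon^2$. It improves on independent Laplace noise by the same factor by which CGM improves on independent Gaussian noise.

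### A.2 The Range of the Differential Bound

**Proposition A.2.** *Let $\frac12<C<1$ and $l\ge2$, and suppose that equality holds in Eq. (1). Then Algorithm 1 obeys Eq. (2), but does not satisfy $(\epsilon,\delta)$-LDP.*

*Proof.* Here $-1<a<0$. Eqs. (3), (4) and (6) do not use the sign of $a$, so Eq. (2) still holds. Take $u$ with $\|u\|=\frac12$, and consider the valid streams $x=(u,\dots,u)$ and $x'=-x$. Then

$$\|(Tx)_i-(Tx')_i\|=w_i+|a|\,w_{i-1},$$

which equals $1$ for $i=1$ and exceeds $1$ for $i\ge2$. Hence $\|Tx-Tx'\|/\sigma>\sqrt l/\sigma=\mu_0$. By Lemma 2.2, the release $Tx^*=Tx+z$ violates $(\epsilon,\delta)$-LDP. It is a post-processing of $x^*$, so Algorithm 1 violates $(\epsilon,\delta)$-LDP as well. □
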